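# The maximum discrete surface-to-volume ratio of space-filling curve partitions at all volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel codes often split an adaptive Cartesian grid into runs of consecutive cells along a space-filling curve. The number of boundary faces per cell of such a partition models its communication per unit of work. Gadouleau and Weinzierl found the limit of the worst ratio when the number $V$ of cells grows faster than the depth $M$ and the grid outside the partition is as coarse as possible. In the same model, for a fixed dimension $d\ge2$ and refinement factor, we give a formula for the largest surface that holds for all $V$, all $M$ and all curves, with error $O(V^{1-1/d})$. It contains an additional term, which accounts for the open range $V=O(M)$. For curves generated by finitely many rules, and $V$ above a constant, the formula reduces to computable rational data. We evaluate it for the planar Hilbert and Lebesgue curves. Finally, we let the partition be surrounded on all sides by an arbitrary balanced grid, and determine the plateaus of the worst ratio for $V\gg M$. Under full 2:1 balance they merge into one.

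## 1. Introduction

An adaptive Cartesian grid arises from the unit $d$-cube by repeatedly dividing cells into $k^d$ equal subcubes. A space-filling curve (SFC) puts the cells in a linear order [1]. A run $P$ of consecutive cells is called a *partition* and is given to one compute unit. Its *discrete volume* $\mathrm{dv}(P)$, the number of cells, models work. Its *discrete surface* $\mathrm{ds}(P)$, the number of boundary faces, models communication.

On regular grids, $\mathrm{ds}(P)=O(\mathrm{dv}(P)^{1-1/d})$ [9]. Hungershöfer and Wierum [6] bound the constant for the planar Hilbert and Lebesgue curves, and Haverkort and van Walderveen [4] compute related quality measures from the rules that generate a curve. Zumbusch [10] extends the regular-grid estimate to restricted families of adaptive grids.

For arbitrary adaptive grids, the strongest result we know is due to Gadouleau and Weinzierl [3, Theorem 6.1]. Put
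$$\rho=\frac{k^{d-1}-1}{k^d-1}.$$
For a continuous curve and depth $M$, they introduce saturation volumes $V_d=\Theta(M^2)$ and $V_c=\Theta(k^{M(d-c)})$ for $c<d$, and set $V_{d+1}=M$. They show that, as $M\to\infty$, the largest ratio $\mathrm{ds}/\mathrm{dv}$ at volume $V$ tends to
$$c\rho\quad\text{if }V_{c+1}\ll V\le V_c,\qquad \Big(c-1+\frac1\alpha\Big)\rho\quad\text{if }V=\alpha V_c,\ \alpha>1.\tag{1.1}$$
Here $f\ll g$ means $f=o(g)$.

This staircase leaves three matters open. It excludes $V=O(M)$, where an example in [3] exceeds its top step. The positions of the steps are not evaluated for any curve, and $V_d/M^2$ is not shown to converge. Finally, the surface is measured in the coarsest grid containing the partition, so finer cells on the other side of the boundary are ignored.

Our main result is Theorem 6.1. For every curve $\Phi$ and all $V,M\ge1$, the largest surface of a partition with at most $V$ cells and depth at most $M$ is
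$$S_\Phi(V,M)=\rho\sum_{c=1}^d\min\{V,V_c\}+E_\Phi(V,M)+O(V^{1-1/d}).$$
The error constant depends only on $k$ and $d$. The new term $E_\Phi=O(M)$ is a maximum over partitions that are at most one level finer than their coarsest decomposition. For $V\gg M$ we recover (1.1), now with a rate.

Theorem 6.4 evaluates the terms when $\Phi$ is generated by finitely many rules and $V$ exceeds a constant. All saturation volumes, including $V_d$, then have computable rational leading coefficients. Moreover $E_\Phi=M\eta(V/M)+O_\Phi(1)$ for a computable piecewise linear function $\eta$. For $d=k=2$, Theorem 6.5 gives
$$S_{\rm Hilbert}(V,M)\approx\min\Big\{2V+4M,\ \tfrac23V+8M,\ \tfrac13V+M^2,\ \tfrac{11}2\,2^M\Big\},$$
$$S_{\rm Lebesgue}(V,M)\approx\min\Big\{V+4M,\ \tfrac23V+\tfrac{14}3M,\ \tfrac13V+M^2,\ 4\cdot2^M\Big\},$$
with relative error $O(1/M)$, uniformly over all $V$ above a constant.

Theorem 7.1 measures the surface in an arbitrary balanced grid, which may continue beyond the unit cube. For $V\gg M$, balance across faces multiplies each plateau of (1.1) by $k^{d-1}$. If all touching cells are balanced, only $\min\{d,k-1\}$ distinct non-zero plateaus remain. We also determine the transitions between the plateaus when $d=2$, and for full balance when $k\le3$.

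Section 2 outlines the argument. Sections 3–5 set up the counting, Section 6 proves the main formula, and Section 7 treats balanced grids. Section 8 lists what remains open, and Appendix A contains the planar calculations.

## 2. Sketch of proof strategy

We take two ideas from [3]: a partition decomposes into boundedly many maximal boxes per depth, and a worst case refines first where a box has the most boundary facets. Their reduction to classified partitions costs $O(M)$, which is the size of the whole answer when $V=O(M)$. We replace it by an exact identity for the surface. We then proceed as follows.

- For small $V$, we start from a coarse partition with the greatest possible surface in excess of $d\rho$ per cell. We give up its last $O(\sqrt V)$ levels to create $\sqrt V$ corners, which absorb the remaining volume at rate $d\rho$.
- For large $V$, we find one shape that nearly maximises all relevant saturation volumes at once.
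- For a curve with finitely many rules, we follow the two ends of the partition down the tree. Their surroundings form a walk in a finite graph, and our counts become weighted sums along that walk.
- In a balanced grid, a subdivision just outside the boundary forces subdivisions inside. We charge the former to the latter.

## 3. Grids, shapes and space-filling curves

Fix integers $k,d\ge2$. Implied constants depend only on $k$ and $d$, except in $O_\Phi(\cdot)$. We always take $M\ge1$, and write $[n]=\{0,\dots,n-1\}$.

### 3.1. Boxes and grids

A *box* of *depth* $l\ge0$ is a cube $k^{-l}(a+[0,1]^d)$ with $a\in\mathbb Z^d$. It has $k^d$ children of depth $l+1$. Put $\mathbb H=[0,1]^d$. Two boxes *touch* if they intersect, and are *adjacent* if their intersection has dimension $d-1$. The *neighbours* of a box are the adjacent boxes of its depth. Its *halo* consists of the $3^d$ boxes of its depth that touch it.

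A *grid* $G$ is specified by a finite set $T$ of *subdivided* boxes that is closed under taking parents. Its *cells* are the boxes not in $T$ that have depth $0$ or a parent in $T$. The grid thus extends beyond $\mathbb H$, so that faces on $\partial\mathbb H$ count towards the surface, as they do in [3].

### 3.2. Curves and partitions

A *curve* $\Phi$ orders the children of every box in $\mathbb H$. This orders the cells in $\mathbb H$ of any grid lexicographically. The curve is *continuous* if consecutive boxes of each depth are adjacent. Continuity is assumed in [3], but we do not need it.

A *partition* is a non-empty set $P$ of consecutive cells in $\mathbb H$. Its depth is the largest depth of a cell, and $\mathrm{dv}(P)=|P|$. Let $\mathrm{ds}(P,G)$ be the number of adjacent pairs of cells of $G$ with exactly one member in $P$. The *minimal grid* of $P$ subdivides only the proper ancestors of the cells of $P$, and $\mathrm{ds}(P)$ is the surface in that grid. We study
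$$S_\Phi(V,M)=\max\{\mathrm{ds}(P):\ \mathrm{dv}(P)\le V,\ \mathrm{depth}(P)\le M\}.$$

### 3.3. Shapes

A box is *inside* if it lies in the union of $P$, *outside* if its interior misses that union, and *cut* otherwise. The maximal inside boxes form the *shape* $Q$ of $P$. It is itself a partition, and its minimal grid subdivides exactly the cut boxes.

A cut box contains the first or last cell of $P$, so there are at most two cut boxes of each depth. Every member of $Q$ is $\mathbb H$ or a child of a cut box. Hence $Q$ has $O(1)$ boxes of each depth, as observed in [3].

Call a box *near* if its halo contains a cut box. There are $O(1)$ near boxes of each depth, and the parent of a near box is near.

## 4. Classes and wedges

### 4.1. Classes

The common facet of an inside box and an outside neighbour is *exposed*. The *class* of an inside box is its number of exposed facets. An inside box not in $Q$ has an inside sibling along each axis. It therefore has no two parallel exposed facets, and its class is at most $d$.

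In a grid $G$, an exposed facet is *split* if at least one of its two boxes is subdivided.

**Lemma 4.1.** *Let $P$ be a partition of $G$ with shape $Q$, and let $T_P$ be the set of subdivided inside boxes. Then $\mathrm{dv}(P)=|Q|+(k^d-1)|T_P|$ and*
$$\mathrm{ds}(P,G)=\mathrm{ds}(Q)+(k^{d-1}-1)\,\#\{\text{split facets}\}.\tag{4.1}$$
*In particular,*
$$\mathrm{ds}(P)=\mathrm{ds}(Q)+(k^{d-1}-1)\sum_{v\in T_P}\mathrm{class}(v).\tag{4.2}$$

*Proof.* Pass from the minimal grid of $Q$ to $G$ one subdivision at a time. The volume formula is immediate. Suppose that we subdivide a cell $v$, and let $u$ be a neighbour. If $u$ is already subdivided, as it is when it is cut, its cells are no larger than the children of $v$. The count across $u\cap v$ then stays the same. Otherwise $u$ lies in one cell, and one adjacent pair becomes $k^{d-1}$ pairs. These belong to the surface exactly when $u\cap v$ is exposed. This proves (4.1). The minimal grid of $P$ subdivides no outside box, which gives (4.2). ∎

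### 4.2. Wedges

For $1\le c\le d$, a *$c$-wedge* is a pair $(v,I)$, where $v$ is an inside box and $I$ is a set of $c$ pairwise non-parallel exposed facets of $v$. Its *ridge* is the $(d-c)$-face $\bigcap I$. Each of the $k^{d-c}$ children of $v$ along the ridge inherits a $c$-wedge. Thus the $c$-wedges form a forest of complete $k^{d-c}$-ary trees. Let $r_c(l)$ be the number of roots of depth $l$.

A wedge $(v,I)$ of positive depth is a root exactly when $v$, or a neighbour across a facet of $I$, has a cut parent. The parent of $v$ is then near, so $r_c(l)=O(1)$. The roots for $c=1$ are precisely the boundary faces in the minimal grid of $Q$. Hence, if $Q$ has depth at most $M$,
$$\mathrm{ds}(Q)=\sum_l r_1(l)=O(M).\tag{4.3}$$

The *fan* of a $c$-wedge consists of the $2^c$ boxes of its depth that contain its ridge. The wedge and its fan are *clean* if the fan contains no cut box and no two adjacent inside boxes. Clean wedges are needed only for balanced grids.

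A *corner* is an inside box with a vertex at which all other boxes of the same depth are outside. A corner has class at least $d$ and carries a clean $c$-wedge for each $c$. Its child at that vertex is again a corner.

## 5. Saturation volumes

### 5.1. Saturation volumes for a given shape

For a shape $Q$ of depth at most $M$, count objects of depth less than $M$ and put
$$\begin{aligned}V_c(Q,M)&=(k^d-1)\,\#\{\text{inside boxes of class at least }c\},\\ W_c(Q,M)&=(k^d-1)\,\#\{c\text{-wedges}\},\\ V_c^\circ(Q,M)&=(k^d-1)\,\#\{\text{clean }c\text{-wedges}\}.\end{aligned}$$
Let $V_c(\Phi,M)$ and $V_c^\circ(\Phi,M)$ be the maxima over such shapes.

In [3], the class is defined through faces of codimension $c$, and attention is then restricted to partitions where it equals the number of boundary facets. For the shapes of those partitions, our $V_c(Q,M)$ agrees with theirs up to $O(M)$, since the counts differ only in near boxes and boxes of $Q$.

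A box of class $r$ that is not in $Q$ carries $\binom rc$ wedges. Therefore, with $W_{d+1}=0$,
$$V_c(Q,M)=W_c(Q,M)+O\big(M+W_{c+1}(Q,M)\big).\tag{5.1}$$
For $c\le2$, every $c$-wedge whose box is not near is clean. Therefore
$$V_c^\circ(\Phi,M)\ge V_c(\Phi,M)-O(M)\qquad(c\le2).\tag{5.2}$$

Write $a_c(m)=k^{m(d-c)}$ for $c<d$, and $a_d(m)=m^2$, $a_{d+1}(m)=m$. Note that $a_{c+1}=O(a_c^{1-1/d})$ for $1\le c\le d$.

**Lemma 5.1.** *Let the largest box of $Q$ have depth $M-m$. Then $V_c(Q,M)$, $W_c(Q,M)$ and $V_c^\circ(Q,M)$ are $O(a_c(m))$. If $c<d$ and $m\ge2$, they are at least $k^{(m-2)(d-c)}$.*

*Proof.* There are $O(1)$ roots and boxes of $Q$ at each depth, and none above depth $M-m$. Summing the sizes of the wedge trees gives the upper bounds.

For the lower bounds it suffices to find a corner of depth $l=M-m+1$, and to count the descendants of its wedges at depth $M-1$. Let $K$ be the convex hull of the inside boxes of depth $l$. Choose $\xi\ne0$ orthogonal to the difference of the centres of the two cut boxes of depth $l$. If there are fewer than two, choose any $\xi\ne0$. The linear form $\xi$ varies by at most $k^{-l}\|\xi\|_1$ over these cut boxes, but by at least $k^{1-l}\|\xi\|_1$ over $K$. So some extreme point $z$ of $K$ lies in none of them.

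The point $z$ is a vertex of an inside box of depth $l$. If it lay in two such boxes, they would extend to opposite sides of $z$ along some axis, contradicting extremality. So $z$ defines a corner. ∎

### 5.2. Maximising the saturation volumes

The next lemma strengthens the construction behind $V_d=\Omega(M^2)$ in [3]. It works for every curve and within every box, whatever surrounds that box.

**Lemma 5.2.** *Let $b\subseteq\mathbb H$ have depth $l$, and let $n\ge1$. There is an initial segment of $b$, made of $2n$ boxes of depth less than $l+3n$, with the following property. In any partition that covers exactly this part of $b$, there are $n$ infinite descending chains of boxes, starting at distinct boxes of the segment, in which all boxes but the first two are corners. All their boxes of depth at least $l+3n$ are corners.*

*Proof.* Let $q,b'$ be the first two children of $b$, let $q',b''$ be the first two children of $b'$, and let $b^*$ be the first child of $b''$. We claim that at least two points in the interior of $b$ are vertices of one of $q,q'$ and do not belong to the other.

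One is a vertex $y$ of $q'$ in the interior of $b'$. For the second, take a vertex $x$ of $q$ in the interior of $b$. If $x\notin q'$, we are done. Otherwise choose an axis along which $q$ and $q'$ lie on opposite sides of $x$, and follow the edge of $q'$ from $x$ along that axis. Its other endpoint is interior to $b$ and not in $q$. It lies on $\partial b'$ because $d\ge2$, so it differs from $y$.

Both points belong to $k^{-l-2}\mathbb Z^d$, whereas $b^*$ has side $k^{-l-3}$. So one of them, say $z$, is not in $b^*$. Put $q,q'$ in the segment and continue recursively in $b^*$, for $n$ stages in all. The segment lies in $q\cup q'\cup b^*$. Hence the chain descending from $q$ or $q'$ towards $z$ consists of corners from depth $l+3$ onwards. Each stage supplies one chain. ∎

Taking $b=\mathbb H$ and $n=\lfloor M/4\rfloor$, or $Q=\{\mathbb H\}$ when $M<4$, shows that $V_d(\Phi,M)$ and $V_d^\circ(\Phi,M)$ are at least $M^2/49$. With Lemma 5.1, we obtain
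$$V_c(\Phi,M)=\Theta(a_c(M)),\qquad V_c^\circ(\Phi,M)=\Theta(a_c(M)).\tag{5.3}$$

**Lemma 5.3.** *For every $V\ge1$ there is one shape $Q$ of depth at most $M$ such that, for all $c$,*
$$\min\{V,V_c(Q,M)\}\ge\min\{V,V_c(\Phi,M)\}-O(V^{1-1/d}).$$
*The same statement holds with $V_c^\circ$ in place of $V_c$.*

*Proof.* We may assume that $M$ is large. Let $Q_c$ maximise $V_c(\cdot,M)$. By (5.3) and Lemma 5.1, its parameter $m$ is $\Omega(M)$ if $c=d$, and $M-O(1)$ if $c<d$. Lemma 5.1 then gives a constant $\delta>0$ with
$$V_e(Q_d,M)\ge M^4,\qquad V_e(Q_c,M)\ge\delta a_e(M)\qquad(c,e<d).$$
If $V\le M^4$, the shape $Q_d$ works without error.

If $V>M^4$, the term of index $d$ is $O(\sqrt V)$. Let $c$ be the least index in $\{1,\dots,d-1\}$ with $V>\delta a_c(M)$, or $c=d-1$ if there is none. The shape $Q_c$ works without error for indices $e\le c$. For $c<e<d$ we have $V_e(\Phi,M)=O(a_{c+1}(M))=O(V^{1-1/d})$. The proof for $V_c^\circ$ is identical. ∎

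## 6. Maximum surface-to-volume ratio

### 6.1. Arbitrary curves

**Rationale.** By (4.2), refining below the boxes of the shape yields at most $d\rho$ faces per added cell. Any surface beyond that rate must come from the shape and its first subdivision.

The *excess* of $P$ is $\mathrm{ds}(P)-d\rho\,\mathrm{dv}(P)$. Call $P$ *shallow* if $T_P\subseteq Q$. Let $E_\Phi(V,M)$ be the largest excess of a shallow partition with at most $V$ cells and depth at most $M$. A single cell has positive excess, so (4.2) and (4.3) give $0<E_\Phi(V,M)=O(M)$.

**Theorem 6.1.** *For every curve $\Phi$ and all $V,M\ge1$,*
$$S_\Phi(V,M)=\rho\sum_{c=1}^d\min\{V,V_c(\Phi,M)\}+E_\Phi(V,M)+O(V^{1-1/d}).$$

We first put the greedy argument of [3] in a form that is uniform in the shape.

**Lemma 6.2.** *Let $Q$ have depth at most $M$, and let $V\ge|Q|$. The largest surface of a partition with shape $Q$, depth at most $M$ and at most $V$ cells is $\rho\sum_{c=1}^d\min\{V,V_c(Q,M)\}+O(M)$.*

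*Proof.* Only boxes of $Q$ can have class greater than $d$. By (4.2) and (4.3),
$$\mathrm{ds}(P)=(k^{d-1}-1)\sum_{c=1}^d\#\{v\in T_P:\mathrm{class}(v)\ge c\}+O(M).$$
The $c$th count is at most $\min\{V,V_c(Q,M)\}/(k^d-1)$, which gives the upper bound.

For the lower bound, list the inside boxes of depth less than $M$. Put the near boxes first, by increasing depth. List the others by decreasing class, breaking ties by increasing depth. An inside box that is not near has class at least that of each child, so inside parents precede their children. Subdivide boxes in this order until the list or the budget is exhausted. There are $O(M)$ near boxes, so every count is within $O(M)$ of its bound. ∎

*Proof of Theorem 6.1.* **Case 1: $V\ge M^2/100$.** Here $M=O(\sqrt V)$, so the claim follows from Lemmas 6.2 and 5.3. If the shape from Lemma 5.3 has more than $V$ boxes, then $V=O(M)$ and the lower bound is trivial.

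**Case 2: $V<M^2/100$.** Now $V\le V_c(\Phi,M)$ for all $c$, so the first term is $d\rho V$. Undoing the subdivision of an inside box not in $Q$ cannot lower the excess. Hence $S_\Phi\le d\rho V+E_\Phi$.

For the converse, let $P$ attain $E_\Phi(V,M)$, and put $n=\lceil\sqrt V\rceil$ and $M'=M-4n\ge1$. If $\mathrm{dv}(P)>V-2n$, then $P$ already has surface $d\rho V+E_\Phi-O(n)$. Otherwise we modify it in three steps, each of which lowers the excess by at most $O(n)$.

*Step 1.* Replace the cells deeper than $M'$ by their ancestors of depth $M'$. This does not increase the volume. The minimal grid of a shallow partition has $O(1)$ subdivided boxes per depth. Merging the deepest level changes the surface by $O(1)$, since each cell involved is adjacent to at most $2d$ cells. We merge at most $4n$ levels.

If the result covers $\mathbb H$, its shape is $\{\mathbb H\}$ and its excess is at most $O(1)$. In that case replace it by the first child of $\mathbb H$.

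*Step 2.* After reversing the curve if necessary, some box $b$ of depth $M'$ directly follows the partition. Append the segment of $b$ given by Lemma 5.2. The volume grows by $2n$ and remains at most $V$. Subdividing the proper ancestors of $b$ does not lower the surface, and $b$ is then adjacent to at most $2d$ cells of the old partition. So the surface drops by at most $2d$.

*Step 3.* The $n$ chains contain at least $n^2\ge V$ boxes of depth less than $M$. Subdivide along them until the volume lies in $(V-k^d,V]$. All but $2n$ of these subdivisions have class at least $d$ and do not lower the excess.

The final partition has surface at least $d\rho V+E_\Phi-O(\sqrt V)$. ∎

**Remark 6.3.** For $V\le k^{dM}$, the value in Theorem 6.1 is attained, within its error, with $V+O(1)$ cells and depth exactly $M$. Subdivision never lowers the surface, so we may use up the volume. This can fail only if the partition becomes regular. Then it has at least $k^{md}$ cells and $O(k^{m(d-1)})$ faces, with $m$ as in Lemma 5.1, so the whole value lies within the error. To reach depth $M$, append or prepend a box of that depth, first deleting the last cell if the partition covers $\mathbb H$. This loses $O(1)$ faces. Dividing by $V$ and using (5.3) now gives (1.1).

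For a continuous curve, the term $E_\Phi$ cannot be omitted. The first child of $\mathbb H$ and the next box of depth $M$ form a partition with two cells and at least $(k^{d-1}-1)M-O(1)$ faces.

### 6.2. Finite-state curves

A curve is *finite-state* if its boxes have types from a finite set, and the type of a box determines the order and the types of its children. This is the usual description by rules or grammars [1, 4, 5]. It covers the standard Hilbert, Peano and Lebesgue curves in every dimension.

**Theorem 6.4.** *From the rules of a finite-state curve $\Phi$ one can compute positive rationals $\mu_1,\dots,\mu_d$, an integer $v_0$ and a function $\eta:[0,\infty)\to[0,\infty)$ such that, for all $M\ge1$ and $V\ge v_0$,*
$$V_c(\Phi,M)=\mu_ca_c(M)+O_\Phi(a_{c+1}(M)),\qquad E_\Phi(V,M)=M\eta(V/M)+O_\Phi(1).$$
*The function $\eta$ is continuous, non-decreasing and eventually constant, and has finitely many linear pieces with rational coefficients. In the same range,*
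$$S_\Phi(V,M)=M\eta(V/M)+\rho\sum_{c=1}^d\min\{V,\mu_ca_c(M)\}+O_\Phi(V^{1-1/d}).$$

*Proof.* **Step 1: Shapes as walks.** Identify the boxes of depth $l$ in $\mathbb H$, in curve order, with consecutive intervals of length $k^{-dl}$ in $[0,1]$. A shape becomes an interval. Call one of its two ends *open* at depth $l$ if it is interior to the interval of a box of that depth. These boxes are the cut boxes.

The *configuration* at depth $l$ records, for each open end, the type of its cut box and the labels on the halo of that box. A label is inside, outside or cut, and a cut label also specifies which ends the box contains. There are finitely many configurations.

A *step* places each open end either within a child of its box or between two consecutive children, which closes that end. If both ends share a box, their order must be respected and they may not close at the same place. A configuration and a step determine the labels of all children of halo boxes, and hence the next configuration. We obtain a finite directed multigraph, of which we keep the part reachable from the configurations of depth $0$. The empty configuration has one loop and can be reached from anywhere in one step. Shapes of depth at most $M$ correspond to walks of length $M$ from an initial configuration to the empty one.

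A step from depth $l$ determines the boxes of $Q$ of depth $l+1$ and their classes. It also determines $r_c(l+1)$. Indeed, for a root $(v,I)$, the parents of $v$ and of its neighbours across $I$ touch one another, and one of them is cut. The configuration shows all their labels, so we can charge the root to the earliest cut box among them.

**Step 2: Saturation volumes.** By (5.1) and Lemma 5.1, it suffices to maximise $W_c$. For $c<d$,
$$W_c(Q,M)=\frac{k^d-1}{k^{d-c}-1}\,a_c(M)\sum_l r_c(l)k^{-l(d-c)}+O(M).$$
Maximising the sum over infinite walks is a standard discounted problem. The best continuation from a configuration $x$ has value
$$F(x)=\max_{e:x\to y}k^{c-d}\big(r_c(e)+F(y)\big).$$
Fixing a maximising step at every configuration gives an eventually periodic optimal walk. The maximum is therefore rational and can be found by a finite search. Closing that walk at depth $M$ loses $O(k^{-M(d-c)})$. This gives $\mu_c$.

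For $c=d$ we have $W_d(Q,M)=(k^d-1)\sum_{l<M}\sum_{j\le l}r_d(j)$. Let $\kappa$ be the largest mean of $r_d$ on a cycle; see [7] for its computation. Every walk decomposes into a simple path and simple cycles, so the inner sum is at most $\kappa l+O_\Phi(1)$. Walking to a best cycle and repeating it attains this for all $l$ at once. Hence $\mu_d=(k^d-1)\kappa/2$. All $\mu_c$ are positive by (5.3).

**Step 3: The excess.** Let a step also specify which of its new shape boxes are subdivided. By (4.2) and (4.3), each step now has a volume $v\ge0$ and a rational excess $x$, and these add up to the volume and excess of a shallow partition. We may disregard the shape $\{\mathbb H\}$, whose excess is bounded. Forbidding subdivisions in the last step, as the depth bound requires, changes the optimum by $O(1)$.

Let $C$ be the set of configurations visited by some walk from a non-empty initial configuration to the empty one. Let $\Pi_C$ be the convex hull of the mean weights $(v,x)$ of the simple cycles within $C$. It contains $(0,0)$, from the final loop. Put
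$$\eta_C(\lambda)=\max\{x:(v,x)\in\Pi_C,\ v\le\lambda\},\qquad \eta=\max_C\eta_C.$$
These are finitely many computable rational polygons, so $\eta$ has the stated properties. In particular it is Lipschitz.

Decompose a walk of length $M$ and volume at most $V$ into a simple path and simple cycles. Replace the path by equally many copies of the final loop. The mean weight then lies in some $\Pi_C$ and has $v\le V/M$. Thus $E_\Phi\le M\eta(V/M)+O_\Phi(1)$.

Conversely, fix one walk for each $C$, and let $v_0$ bound the lengths and volumes of these walks. We may assume $M>v_0$. Take an optimal $C$ and an optimal point for $\lambda=(V-v_0)/M$. Write that point as a convex combination, with coefficients $\alpha_i$, of the means of cycles $\gamma_i$. Insert $\lfloor\alpha_i(M-v_0)/|\gamma_i|\rfloor$ copies of each $\gamma_i$ into the fixed walk. The result has length at most $M$, volume at most $V$ and excess $M\eta(V/M)-O_\Phi(1)$.

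**Step 4: Substitution.** Replacing $V_c$ by $\mu_ca_c$ in Theorem 6.1 affects $\min\{V,V_c\}$ only if $V=\Omega_\Phi(a_c)$. The change is then $O_\Phi(a_{c+1})=O_\Phi(V^{1-1/d})$. ∎

### 6.3. The Hilbert and Lebesgue curves

**Theorem 6.5.** *Let $d=k=2$. For all $V,M\ge1$,*
$$\begin{aligned}S_{\rm Hilbert}(V,M)&=\min\Big\{2V+4M,\ \tfrac23V+8M,\ \tfrac13V+M^2,\ \tfrac{11}2\,2^M\Big\}+O(M),\\ S_{\rm Lebesgue}(V,M)&=\min\Big\{V+4M,\ \tfrac23V+\tfrac{14}3M,\ \tfrac13V+M^2,\ 4\cdot2^M\Big\}+O(M).\end{aligned}$$
*There are absolute constants $v_0$ and $C$ such that both errors are $O(1)$ for $v_0\le V\le3M^2-CM$.*

Appendix A gives the proof, which requires no machine computation.

## 7. Balanced grids

A grid is *face-balanced* if adjacent cells differ in depth by at most one, and *fully balanced* if touching cells do. For $k=2$ these are the usual forms of 2:1 balance [2, 8].

For either notion, let $S^{\rm bal}_\Phi(V,M)$ be the maximum of $\mathrm{ds}(P,G)$ over all balanced grids $G$ and their partitions $P$ with at most $V$ cells and depth at most $M$. The depth bound applies only to $P$. The grid may be refined beyond $\mathbb H$, as when $\mathbb H$ is one tree of a forest. Put $h_0=0$ and, for $c\ge1$,
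$$h_c=\begin{cases}c\,k^{d-1}&\text{for face balance},\\ \bar c\,(k-1)^{\bar c-1}k^{d-\bar c},\quad\bar c=\min\{c,k-1\},&\text{for full balance}.\end{cases}$$
The sequence $c(k-1)^{c-1}k^{d-c}$ increases up to $c=k-1$ and does not increase afterwards. For full balance, $h_c$ is therefore its running maximum.

**Theorem 7.1.** *Let $\Phi$ be any curve, let $V\ge M$, and put $\Delta=M^{1/d}V^{1-1/d}$. Then*
$$S^{\rm bal}_\Phi(V,M)\le\rho\sum_{c=1}^d(h_c-h_{c-1})\min\{V,V_c(\Phi,M)\}+O(\Delta),\tag{7.1}$$
$$S^{\rm bal}_\Phi(V,M)\ge\rho\sum_{c=1}^d(h_c-h_{c-1})\min\{V,V^\circ_c(\Phi,M)\}-O(\Delta).\tag{7.2}$$
*Consequently, $S_\Phi^{\rm bal}/V\to\rho h_c$ whenever $a_{c+1}(M)\ll V\ll a_c(M)$. If $d=2$, or if the balance is full and $k\le3$, then (7.1) is an equality for all $V\ge M$.*

We use the following restatement of the definitions. A grid is face-balanced if and only if, for each $v\in T$ of positive depth, $T$ contains the parents of all neighbours of $v$. It is fully balanced if and only if $T$ contains the parents of all boxes in the halo of each such $v$.

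**Lemma 7.2.** *Inequality (7.1) holds.*

*Proof.* Fix a root of the forest of exposed facets. Index its descendants of generation $j$ by $[n]^{d-1}$, where $n=k^j$. Let $Y_j$ consist of those whose inside box is subdivided, and let $Z_{j+1}\subseteq[kn]^{d-1}$ consist of the split facets of generation $j+1$.

Under face balance, the parent of each member of $Z_{j+1}$ is in $Y_j$. Hence $|Z_{j+1}|\le k^{d-1}|Y_j|$.

Under full balance, every facet of generation $j$ touching a member of $Z_{j+1}$ is in $Y_j$. Consider one coordinate. For $z\in[n]$, let $\pi_z:[kn]\to[n]$ send a fine interval to the coarse interval nearest to $z$ among the one or two that touch it. Let $\varepsilon(x)$ count how many of the equalities $x=0$ and $x=n-1$ hold. The interval $x$ gains one fine interval from each neighbour farther from $z$, and loses one to a neighbour nearer to $z$. Therefore
$$|\pi_z^{-1}(x)|=k-\varepsilon(x)+2\cdot\mathbf 1_{x=z}.$$
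Every product of $d-1$ such maps sends $Z_{j+1}$ into $Y_j$. Averaging over all these products gives
$$|Z_{j+1}|\le\sum_{x\in Y_j}\prod_{i=1}^{d-1}\Big(k-\varepsilon(x_i)+\frac2n\Big).$$
Let $j\ge1$, and let the inside box of $x$ have class $c$. Its other $c-1$ exposed facets force $\varepsilon(x_i)=1$ in $c-1$ distinct coordinates, since the boxes along the root facet are all inside. The product is then at most $(k-1)^{c-1}k^{d-c}+O(1/n)\le h_c/c+O(1/n)$. For $j=0$ it is $O(1)$.

Summing over generations and roots, we obtain for both notions of balance
$$\#\{\text{split facets}\}\le\sum_{v\in T_P\setminus Q}h_{\mathrm{class}(v)}+O\Big(M+\sum_{\rm roots}\sum_j|Y_j|k^{-j}\Big).$$
For one root put $t=\sum_j|Y_j|$. Using $|Y_j|\le k^{jd}$ and splitting the sum at $k^j=t^{1/d}$ gives $\sum_j|Y_j|k^{-j}=O(t^{1-1/d})$. There are $O(M)$ roots, and their values of $t$ add up to $O(V)$. By concavity the error is $O(\Delta)$.

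Finally, write $h_r=\sum_{c\le r}(h_c-h_{c-1})$, where all differences are non-negative. At most $\min\{V,V_c(\Phi,M)\}/(k^d-1)$ boxes of $T_P$ have class at least $c$. Now apply (4.1). ∎

Let $c^*=d$ for face balance and $c^*=\min\{d,k-1\}$ for full balance.

**Lemma 7.3.** *Let $Q$ have depth at most $M$. Suppose that $0\le t_c\le V_c^\circ(Q,M)/(k^d-1)$ for $1\le c\le c^*$, and that $\sum t_c\le V$. Then some balanced grid $G$ has a partition $P$ of shape $Q$ and depth at most $M$ with*
$$\mathrm{dv}(P)\le(k^d-1)\sum t_c+O(\Delta),\qquad \mathrm{ds}(P,G)\ge(k^{d-1}-1)\sum h_ct_c-O(\Delta).$$

*Proof.* **Step 1: Choosing ridges.** Every inside box of a clean fan carries a clean wedge with the same ridge. For each $c$, the clean fans of depth less than $M$ form a forest, in which children have the same pattern of labels as their parent. A clean fan has a parent if the parent of one of its inside boxes is not near. So there are $O(M)$ roots.

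Take whole trees of this forest as long as they contain at most $t_c$ wedges in total. In the first tree that does not fit, do the same with the subtrees of its children, and so on. This selects $O(M)$ disjoint subtrees, containing between $t_c-2^c$ and $t_c$ wedges. Their top fans are roots, or children of members of a single descending chain.

For a selected subtree, let $\phi$ be its top ridge, $l_\phi$ the depth of that ridge, and $t_\phi$ the number of wedges in the subtree. Concavity gives $\sum_\phi t_\phi^{1-1/d}=O(\Delta)$.

**Step 2: A fully balanced grid.** Let $A$ consist of the cut boxes, the boxes of the top fans, and all their ancestors. Proper ancestors of boxes in root fans lie in halos of near boxes, so $|A|=O(M)$. Let $T_0$ be the union of the halos of the boxes of $A$. It is fully balanced, because boxes at most two positions apart in each coordinate have touching parents. This is the standard argument for the linear cost of balancing; compare [8].

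For each $\phi$, add all boxes that meet $\phi$ and have depth in $[l_\phi,M)$. Call the result $T_1$. The added boxes of depth $l_\phi$ are already in $T_0$. Suppose that a box of depth $l+1>l_\phi$ meets $\phi$ and touches a box $u$ of depth $l$. In each coordinate, the distance between $u$ and $\phi$ is a multiple of $k^{-l}$ and is at most $k^{-l-1}$. So $u$ meets $\phi$. Hence $T_1$ is fully balanced.

At depth $l_\phi+j$, with $n=k^j$, there are $2^c(n+2)^{d-c}$ boxes meeting $\phi$. Of these, $2^cn^{d-c}$ lie in fans of the subtree. Summing over $j$ shows that $\phi$ contributes at most $t_\phi+O(t_\phi^{1-1/d})$ inside boxes. This proves the volume bound.

**Step 3: Refining the outside.** For each selected wedge $(v,I)$, choose coordinates in which $v=[0,1]^d$ and the facets of $I$ lie in $x_1=0,\dots,x_c=0$. For the first facet, subdivide the outside boxes
$$u=[-1/k,0]\times\prod_{i=2}^d[y_i/k,(y_i+1)/k],\qquad y_i\in[k].$$
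For full balance, impose $y_i\le k-2$ for $2\le i\le c$. Treat the other facets of $I$ in the same way. This splits $h_c$ exposed facets of children of $v$, and leaves $P$ unchanged.

For full balance, every box of the depth of $v$ that touches $u$ meets $\phi$, and so lies in $T_1$. For face balance, the parent of a neighbour of $u$ meets $\phi$ unless it is $v-e_1+e_i$ for some $2\le i\le c$. If $v$ has depth $l_\phi$, this box lies in $T_0$. Otherwise it is one of the boxes subdivided for the parent wedge, with $y_i=1$. So the grid is balanced.

**Step 4: Counting.** Discard the wedges of depth $l_\phi$ and those whose ridge meets the relative boundary of $\phi$. These number $O(t_\phi^{1-1/d})$ per subtree. For a remaining wedge $(v,I)$, every neighbour of $v$ other than those across $I$ lies in the same box of the top fan as $v$. Thus $I$ is the set of all exposed facets of $v$, and distinct remaining wedges have distinct boxes. The facets they split are therefore distinct. The surface bound follows from (4.1). ∎

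*Proof of Theorem 7.1.* It remains to prove (7.2). Take the shape $Q$ that Lemma 5.3 provides for $V_c^\circ$. Put $V'=V-C\Delta$, where $C$ is the constant in the volume bound of Lemma 7.3. If $V'\le0$, the claim is trivial. Otherwise let
$$u_c=\max_{c\le e\le c^*}\frac{\min\{V',V_e^\circ(Q,M)\}}{k^d-1},\qquad u_{c^*+1}=0,\qquad t_c=u_c-u_{c+1}.$$
These $t_c$ satisfy the hypotheses of Lemma 7.3, and the resulting partition has at most $V$ cells. Since $\sum h_ct_c=\sum(h_c-h_{c-1})u_c$, we obtain (7.2).

The plateau values follow from (5.3). In the cases of the last assertion we have $c^*\le2$, so the two bounds agree by (5.2). ∎

**Application digression.** For octrees, the plateaus of (1.1) are $9/7$, $6/7$ and $3/7$. With face balance they are $36/7$, $24/7$ and $12/7$. With full balance the worst ratio tends to $12/7$ throughout $M\ll V\le V_1$. In this range, refinement towards the edges and vertices of a partition is asymptotically no more harmful than refinement towards its faces.

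## 8. Conclusion, discussion and outlook

In the model of [3], one formula describes the worst surface at every volume, up to the order of the surface on a regular grid. For $V\gg M$, the curve only moves the steps of the staircase. For $V=O(M)$, it changes the ratio itself. At $V=3M$, the limit is $10/3$ for the planar Hilbert curve and $20/9$ for the Lebesgue curve. The Lebesgue expression in Theorem 6.5 never exceeds the Hilbert one, in line with the worst-case comparison on regular grids in [6].

Our account of balanced grids is less complete. It does not determine the ratio for $V=O(M)$. For $3\le c\le c^*$, it locates the transition near $V_c$ only up to a constant factor, because refining a wedge that is not clean forces the refinement of inside boxes of lower class. We have also not treated intermediate notions of balance, such as edge balance in three dimensions.

## Appendix A. The planar Hilbert and Lebesgue curves

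Here $d=k=2$ and $\rho=1/3$. Number children $0,1,2,3$ in curve order.

For the Hilbert curve, draw each box so that the curve enters at its south-west vertex and leaves at its south-east vertex. The children are SW, NW, NE, SE. Children 1 and 2 have the orientation of the parent, and children 0 and 3 are reflected in the diagonal of the parent that passes through them. For the Lebesgue curve, the children are SW, SE, NW, NE, all with the same orientation. Reversing either curve gives a congruent curve. We therefore describe the final end of a shape, and treat the initial end by reversal.

### A.1. Small volumes

Consider a cut box containing only the final end. Its *digit* $j$ is its number of inside children. Its *state* is the binary word $x=\alpha\beta\gamma\delta$ recording whether its left, top, right and bottom neighbours are inside. Let $|x|$ be the number of ones. Define a state $x_i$ for child $i$ by copying $x$ on the outer sides and marking the sides shared with earlier siblings:

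| | $x_0$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| Hilbert | $\delta00\alpha$ | $\alpha\beta01$ | $1\beta\gamma0$ | $11\delta\gamma$ |
| Lebesgue (always $\beta=\gamma=0$) | $\alpha00\delta$ | $100\delta$ | $\alpha001$ | $1001$ |

The next cut box at this end has state $x_j$, except possibly when the two cut boxes cease to be adjacent. That happens at most once. Put
$$\sigma(x,j)=|x|+\sum_{i<j}(4-2|x_i|).$$

**Lemma A.1.** *Summing over the cut boxes that contain just one end,*
$$|Q|=\sum j+O(1),\qquad\mathrm{ds}(Q)\le\sum\sigma(x,j)+O(1).$$
*The second relation is an equality if the two cut boxes are adjacent at only $O(1)$ depths.*

*Proof.* Only $O(1)$ boxes of $Q$ have a parent containing both ends, and a cut box containing both ends has no inside neighbour. In the minimal grid, a side of a box of $Q$ faces one cell, plus one for every cut box of equal or smaller size along it. If $N$ is the number of adjacent pairs in $Q$, it follows that
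$$\mathrm{ds}(Q)=4|Q|-2N+\sum|x|.$$
An inside child $i$ is adjacent to $|x_i|$ boxes of $Q$ that are larger or are earlier siblings. This counts no pair twice. Apart from $O(1)$ pairs, it misses only pairs whose smaller box faces the other cut box. ∎

**Lemma A.2.** *In each line of Theorem 6.5, the first two expressions bound $S_\Phi(V,M)$ from above, up to $O(1)$.*

*Proof.* For the Hilbert curve, the table lists $\sigma(x,j)$ and $x_j$, along with three auxiliary functions.

| $x$ | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $\psi_1$ | $\psi_2$ | $F$ |
|---|---|---|---|---|---|---|---|
| 0000 | 0, 0000 | 4, 0001 | 6, 1000 | 8, 1100 | | | 5 |
| 0001 | 1, 1000 | 3, 0001 | 5, 1000 | 7, 1110 | 0 | 1 | 4 |
| 1000 | 1, 0001 | 3, 1001 | 3, 1000 | 5, 1100 | 0 | 0 | 3 |
| 1100 | 2, 0001 | 4, 1101 | 2, 1100 | 2, 1100 | 0 | 0 | 2 |
| 1001 | 2, 1001 | 2, 1001 | 2, 1000 | 4, 1110 | −1 | 0 | 2 |
| 1110 | 3, 0001 | 5, 1101 | 3, 1110 | 1, 1101 | 1 | 0 | 2 |
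| 1101 | 3, 1001 | 3, 1101 | 1, 1100 | 1, 1110 | 0 | −1 | 1 |

The last six states are closed under transitions. On them, inspection gives
$$\sigma(x,j)\le2j+2+\psi_1(x)-\psi_1(x_j),\qquad \sigma(x,j)\le\tfrac23j+4+\psi_2(x)-\psi_2(x_j).$$
The only other possible values of $x_j$ are 0000, 0101, 1010 and 1111. The last never occurs as a state, since a box is adjacent to its successor or to the exterior of $\mathbb H$. Each of the other three either moves to one of the six states or repeats, with $(j,\sigma)=(0,0),(1,4),(2,4)$ respectively. These loops satisfy both inequalities without the $\psi$ terms. Telescoping at both ends gives
$$\mathrm{ds}(Q)\le\min\{2|Q|+4M,\ \tfrac23|Q|+8M\}+O(1).$$
By continuity, every box of $Q$ other than the first and last has class at most 2.

For the Lebesgue curve, a transition never clears a bit, so all but $O(1)$ transitions are loops. For digits $0,1,2,3$, a loop has $\sigma$ at most $2,3,3,2$ respectively. Thus $\sigma\le\min\{j+2,\frac23j+\frac73\}$ on loops, and
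$$\mathrm{ds}(Q)\le\min\{|Q|+4M,\ \tfrac23|Q|+\tfrac{14}3M\}+O(1).$$
A box created by a loop, other than in the last step, has two neighbours that are inside or cut. So again all but $O(1)$ boxes have class at most 2.

For both curves, (4.2) now gives $\mathrm{ds}(P)\le\mathrm{ds}(Q)+\frac23(\mathrm{dv}(P)-|Q|)+O(1)$, which proves the lemma. ∎

### A.2. Convex vertices and perimeter

**Lemma A.3.** *For either curve, a shape has at most $2l+O(1)$ wedges with $c=2$ and depth $l$.*

*Proof.* For a union $X$ of boxes of depth $l$, a *convex vertex* is one of these boxes together with a vertex at which neither of its two neighbours is in $X$. Their number is subadditive under unions. Every 2-wedge of depth $l$ gives a convex vertex of the union of the inside boxes of depth $l$. That union consists of a final segment of a box, at most two whole boxes and an initial segment of a box. So it suffices to prove the bound $l+O(1)$ for an initial segment $X$ of $\mathbb H$.

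Both curves visit the sub-boxes along each side of a box in monotone order. For the Lebesgue curve this is immediate. For the Hilbert curve, induction shows that the left, top and right sides are traversed clockwise, and the bottom from left to right. Hence $O(1)$ convex vertices lie on $\partial\mathbb H$. Every other one lies on the open cross formed by the midlines of a cut box $b$.

Let $b$ have digit $j$, and let $b'$ be child $j$. An open arm of the cross carries at most one convex vertex, and does so only if it separates $b'$ from a later sibling. The centre carries at most one, and only if $j\le1$.

The *marked vertex* of a box is its vertex in child 2. Put $u(b)=1$ if $X$ fills $b$ near its marked vertex, and $u(b)=0$ otherwise. There are four cases.

- If $j=3$, the cross carries no convex vertex, and $u(b)=1$.
- If $j=2$, it carries at most one, and $u(b)=u(b')$.
- If $j=1$, then $u(b)=0$. The candidates are the centre and one arm. That arm is traversed starting from the marked vertex of $b'$, so the count is at most $1+u(b')$.
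- If $j=0$, then $u(b)=0$. For the Lebesgue curve, the centre is not reached, and one of the two arms is reached only if $u(b')=1$. For the Hilbert curve, the centre is the marked vertex of $b'$; one arm ends there and the other starts there. In both cases the count is at most $1+u(b')$.

The count is thus always at most $1+u(b')-u(b)$, and the sum telescopes. ∎

**Lemma A.4.** *The union of a shape has perimeter at most $11/2$ for the Hilbert curve and at most $4$ for the Lebesgue curve.*

*Proof.* The Lebesgue order is monotone along rows and columns. Each row and column therefore meets the shape in an interval, which gives the bound 4.

For a Hilbert initial segment $X$ of the unit square, let $g(x,X)$ be its perimeter minus twice its length of contact with the sides marked in $x$. If $X\ne\mathbb H$ has digit $j$, and $X'$ is its rescaled part in child $j$, then
$$2g(x,X)=\sigma(x,j)-|x|+g(x_j,X').\tag{A.1}$$
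The table gives $\sigma(x,j)-|x|+F(x_j)\le2F(x)$. By induction $g(x,X)\le F(x)$, and this also holds for $X=\mathbb H$. For $x=1000$, (A.1) gives the sharper bounds $2,2,\frac52,3$ for $j=0,1,2,3$. Also $g(1000,\mathbb H)=2$.

By rescaling, assume that no child of $\mathbb H$ contains the shape. If the shape occupies parts of two children, its perimeter is at most $(5+5)/2$. If it occupies three, the middle child has perimeter 2, and the total is at most $2+(3+3)/2$.

If it occupies four, the middle children have perimeter 3. The two outer parts add half the sum of their values of $g(1000,\cdot)$, less twice their length of contact. If both have digit 2 or 3, that length is at least $1/4$, so they add at most $3-\frac12$. Otherwise they add at most $(2+3)/2$. The total is at most $11/2$. ∎

### A.3. Proof of Theorem 6.5

Lemma A.2 gives the first two upper bounds. Equation (4.2) and Lemma A.3 give $\mathrm{ds}(P)\le\frac13V+M^2+O(M)$. Every boundary face has length at least $2^{-M}$, so Lemma A.4 gives the fourth bound. For the lower bounds we may assume that $M$ and $V$ are large.

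**The Hilbert curve.** Take children 1 and 2 of $\mathbb H$, with the ends in children 0 and 3. Both start in state 1000. Give the final end the digits $3,0$ and the initial end the digit $0$. Both reach state 0001, and the cut boxes are not adjacent below depth 1.

At each end, repeat the pair $3,0$ a total of $n$ times; this traces a spiral. Then use the digits $0,1$ to reach state 1001. Repeat the digit $0$, and close at depth $M$ with the digit $1$. By Lemma A.1,
$$|Q|=6n+O(1),\qquad\mathrm{ds}(Q)=2\big(10n+2(M-2n)\big)+O(1)=2|Q|+4M+O(1).$$
Letting $n$ range up to $M/2-O(1)$ attains the first expression for $v_0\le V\le3M$.

Let $Q^*$ be the shape with the largest $n$. Each pair $3,0$ in a spiral creates two boxes carrying a 2-wedge, namely children 1 and 2. Their descending chains contain $M^2-O(M)$ boxes of class 2 and depth less than $M$. Each subdivision along them adds three cells and two faces. This attains the second expression, up to $O(1)$, for $3M\le V\le3M^2-CM$.

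By (A.1), the outer parts of $Q^*$ have values $g=3-O(2^{-M})$ and $g=2-O(2^{-M})$, and they do not touch. So $Q^*$ has perimeter $\frac{11}2-O(2^{-M})$.

**The Lebesgue curve.** Put the ends in children 1 and 2, which are not adjacent. Both start in state 0000. At each end use the digit $1$ a total of $n+1$ times, and then the digit $2$. Repeat the digit $0$, and close at depth $M$ with the digit $1$. Lemma A.1 gives
$$|Q|=2n+O(1),\qquad\mathrm{ds}(Q)=2\big(3n+2(M-n)\big)+O(1)=|Q|+4M+O(1).$$
This attains the first expression for $v_0\le V\le2M$. For $n=M-O(1)$, all but $O(1)$ boxes of $Q$ have class 2, and their north-east children carry 2-wedges. Subdividing these boxes and the chains below them attains the second expression as before.

For this curve, let $Q^*$ instead contain children 1 and 2 of $\mathbb H$, with both ends using the digit $1$ throughout, in children 0 and 3. The north-east children again carry 2-wedges, and the perimeter is 4.

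**Large volumes.** For both curves, $V_2(Q^*,M)=3M^2+O(M)$. By Lemma 6.2, the shape $Q^*$ attains
$$\min\Big\{\tfrac23V,\ \tfrac13V+M^2,\ \tfrac13\big(V_1(Q^*,M)+V_2(Q^*,M)\big)\Big\}+O(M).$$
Letting $V\to\infty$ identifies the last entry, up to $O(M)$, with the surface of the regular refinement of $Q^*$ to depth $M$. That surface is $2^M$ times the perimeter, so the lower bounds match the upper bounds. ∎
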